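\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathbb{G}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{myexample}{Example}

\title{An elementary proof of the coverage rate guarantee for ensembles of selective prediction-set models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective prediction-set (SPS) model either reports a set of plausible outcomes or passes the case to a human expert. Feng, Sondhi, Perry and Simon showed that the cross-validated coverage rate of an SPS ensemble is asymptotically normal around its actual coverage rate, with a variance that can be estimated consistently. We give a simpler proof of this theorem. An exact identity splits the error into a sum of independent variables and two remainders. The formula for the variance of a sample mean then controls both remainders and the variance estimator. The proof needs no triangular arrays, multivariate central limit theorem or delta method. It also gives a finite-sample bound on the remainders, and it shows that the prediction sets need only converge where the limiting model accepts.
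\end{abstract}

\section{Introduction}

A clinical prediction model that is allowed to abstain can handle routine patients and refer the others to a clinician \citep{Chow1970}. Before relying on such a model, a hospital needs to know how often its prediction sets contain the true outcome among the patients it accepts. Data reserved for answering this question are lost to training, which is costly when labeled records are scarce.

\citet{Feng2023} address this problem by training $K$ selective prediction-set (SPS) models with cross-validation (CV), deploying their uniform mixture, and pooling the validation folds to estimate its coverage rate. Their Theorem~3 states that the estimate is asymptotically normal, with $1/K$ of the variance from a single split, whenever the training procedure converges. This is the guarantee in their title, and we take it as their main theorem. Their Theorems~1 and~2, which follow from pointwise minimization and Jensen's inequality, are not considered here.

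The theorem has two sources of difficulty. Each fold helps to train the models tested on the other folds, so the validation errors are dependent. In addition, the target is a ratio that depends on the whole dataset.

The first difficulty is well understood. One conditions on the training data, one fold at a time \citep{Schick1986,Chernozhukov2018}; the sample-splitting lemma of \citet{Kennedy2020} is a particularly short form of this argument. Central limit theorems (CLTs) for cross-validated averages around data-dependent targets are given by \citet{Dudoit2005}, \citet{Hubbard2016} and \citet{Bayle2020}. For the second difficulty, \citet{Feng2023} use a joint CLT and the delta method, while \citet{Fava2025} treats general estimating equations through a CLT for split-sample empirical processes.

We instead clear the denominator before taking limits. This is the classical residual form of a ratio estimator \citep{Fieller1954,Cochran1977}, which \citet{Chernozhukov2018} also use for linear scores with a fixed target. With a random target it produces one extra term, and that term vanishes as soon as the fluctuations of the denominator are bounded. Their limiting distribution is therefore never needed. The ingredients are all known; our contribution is to arrange them so that one variance bound and the one-dimensional CLT prove the whole theorem.

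Section~\ref{sec:setup} fixes notation. Section~\ref{sec:inference} states the results and compares the proof with earlier ones. Appendix~\ref{app:proofs} contains the complete proof, and Appendix~\ref{app:distance} examines the convergence assumption.

\section{Background and notation: SPS ensembles}
\label{sec:setup}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (iid) with law $P$. An SPS model $(\psi,h)$ accepts $x$ with probability $\psi(x)\in[0,1]$ and then reports the set $h(x)$. Its coverage indicator is $I(x,y)=\mathbf{1}\{y\in h(x)\}$. All maps are assumed measurable. We write $Pg=\int g(z)\,dP(z)$, holding fixed any dependence of $g$ on the data, and $\|g\|_{P,2}=(Pg^2)^{1/2}$. The symbol $\E$ denotes expectation over the data.

Let $(\hat\psi^{(n)},\hat h^{(n)})$ be the model trained on $n$ observations, with coverage indicator $\hat I^{(n)}$. The assumption of \citet{Feng2023} is convergence in $L_2(P)$, in probability, to some fixed model $(\psi,h)$:
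\begin{equation}
\|\hat\psi^{(n)}-\psi\|_{P,2}+\|\hat I^{(n)}-I\|_{P,2}\to_p 0.
\label{eq:conv}
\end{equation}
No rate is required. They write the second term as $\|\hat h_n-h\|_{P,2}$ without defining the difference of two sets, and we have identified sets with their indicators. Appendix~\ref{app:distance} covers the two other natural readings. They also take the limit $\psi$ to be binary, which we do not need.

Fix $K\ge2$ and, independently of the data, divide the indices into folds $V_1,\dots,V_K$ of size $m=n/K$. Let $(\hat\psi_k,\hat h_k)$ be trained without fold $k$, and let $\hat I_k$ be its coverage indicator. Put
\[
P_kg=\frac1m\sum_{i\in V_k}g(Z_i),\qquad \G_kg=\sqrt m\,(P_kg-Pg).
\]
The ensemble applies one of the $K$ models, chosen uniformly at random. Its coverage rate among accepted observations, and the CV estimate of that rate, are
\begin{equation}
\theta=\frac{\sum_kP(\hat\psi_k\hat I_k)}{\sum_kP\hat\psi_k},
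\qquad
\check\theta=\frac{\sum_k\check\gamma_k}{\sum_k\check q_k},
\label{eq:theta}
\end{equation}
where $\check\gamma_k=P_k(\hat\psi_k\hat I_k)$ and $\check q_k=P_k\hat\psi_k$. Let $\check q=K^{-1}\sum_k\check q_k$. A ratio with zero denominator is set to zero, so $\theta$ and $\check\theta$ always lie in $[0,1]$.

For the limiting model, let $q_0=P\psi$ and $\gamma_0=P(\psi I)$. We assume $q_0>0$, as the original statement does implicitly by dividing by $q_0$. Let $\Sigma_0$ be the covariance matrix of $(\psi I,\psi)$ under $P$, and define\footnote{Lemma~1 of \citet{Feng2023} omits the minus sign in $a_0$ and prints $Y\in\psi(X)$ for $Y\in h(X)$ in $\gamma_0$. We use the intended expressions, which appear in their appendix.}
\[
\theta_0=\gamma_0/q_0,\qquad
a_0=(1/q_0,\,-\gamma_0/q_0^2)^\top,\qquad
\sigma^2=a_0^\top\Sigma_0a_0 .
\]

\section{Inference for SPS coverage rates}
\label{sec:inference}

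\subsection{A variance bound for a single fold}

The following standard bound is the computation behind the sample-splitting lemma of \citet{Kennedy2020}. Its short proof is included in the Appendix.

\begin{lemma}
\label{lem:fold}
Let $g$ be a bounded, possibly random function that is independent of the observations in fold $k$. Then $\E[(\G_kg)^2]\le\E[Pg^2]$.
\end{lemma}

\subsection{Coverage rate of the ensemble}

We can now state Theorem~3 of \citet{Feng2023}. Let $\hat\Sigma_k$ be the sample covariance matrix of $(\hat\psi_k\hat I_k,\hat\psi_k)$ on fold $k$, with divisor $m$ or $m-1$, and let $\hat a_k=(1/\check q_k,\,-\check\gamma_k/\check q_k^2)^\top$. Their block-diagonal variance estimator is
\[
\hat v=\frac1{K^2}\sum_{k=1}^K\hat a_k^\top\hat\Sigma_k\hat a_k .
\]

\begin{theorem}
\label{thm:main}
If \eqref{eq:conv} holds, then as $n\to\infty$,
\[
\sqrt m\,(\check\theta-\theta)\to_d N(0,\sigma^2/K)
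\qquad\text{and}\qquad
\hat v\to_p\sigma^2/K .
\]
The case $\sigma^2=0$ is included.
\end{theorem}

\noindent
The idea is that the residuals $\hat\psi_k(\hat I_k-\theta)$ have population means that sum to exactly zero, while their validation means average to $\check q(\check\theta-\theta)$. Lemma~\ref{lem:fold} does not apply to these residuals, because $\theta$ depends on every fold. It does apply once $\theta$ is replaced by $\theta_0$, and this replacement changes each residual by only $(\theta-\theta_0)\hat\psi_k$.

Assumption \eqref{eq:conv} enters the proof only through $\epsilon_n\to0$, where
\begin{equation}
d_k=|\hat\psi_k-\psi|+\psi\,|\hat I_k-I|,
\qquad
\epsilon_n^2=\max_k\E[Pd_k^2].
\label{eq:d}
\end{equation}
Thus the prediction sets may behave arbitrarily where $\psi=0$. The same quantity bounds the remainders at every sample size.

\begin{theorem}
\label{thm:finite}
For all $n$ and $K$ as above and any fixed model $(\psi,h)$ with $q_0>0$, whether or not \eqref{eq:conv} holds,
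\[
\E\left|\sqrt n\,\check q\,(\check\theta-\theta)
-\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)\{I(Z_i)-\theta_0\}\right|
\le\sqrt K\left(1+\frac1{q_0}\right)\epsilon_n .
\]
\end{theorem}

\subsection{Comparing the proof with existing approaches}

\citet{Feng2023} stack the folds into vectors of length $2K$, remove a remainder with the Lindeberg--Feller theorem, and apply the multivariate CLT and the delta method. Three steps are left to the reader. The stacked remainders are dependent, so they must be treated conditionally and fold by fold. The delta method is applied at a random center. Finally, the consistency of $\hat v$ has to be checked.

The shortest alternative we know from published results applies the lemma of \citet{Kennedy2020}, or Theorem~3 of \citet{Bayle2020}, to the numerator and the denominator. It then derives their joint normal limit and expands the ratio around the random center. We call this the standard route in Table~\ref{tab:compare}. One can also view $\check\theta$ as a pooled Z-estimator and check the conditions of Theorem~3.1 of \citet{Fava2025}, but that more general result rests on a functional CLT.

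\begin{table}[h]
\centering
\small
\caption{Steps in three proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
& Original proof & Standard route & This paper\\
\midrule
Averages linearized per fold & two & two & one\\
Control of remainders & Lindeberg--Feller & variance bound & variance bound\\
Dimension of the CLT & $2K$ & $2$ & $1$\\
Treatment of the ratio & delta method & delta method & exact identity\\
\bottomrule
\end{tabular}
\end{table}

Our proof shares the variance bound with the standard route and removes the joint limit and the expansion. Apart from elementary facts about convergence, such as Slutsky's lemma, it quotes one result: for bounded iid real variables $\xi_i$ with mean zero, $n^{-1/2}\sum_{i=1}^n\xi_i\to_d N(0,\E\xi_1^2)$.

\section{Discussion}

The proof reduces the error of the CV estimate to an average of the single residual $\psi(I-\theta_0)$. When $\psi$ is binary, this residual has variance $q_0\theta_0(1-\theta_0)$, so $\sigma^2=\theta_0(1-\theta_0)/q_0$. If also $0<\theta_0<1$, Theorem~\ref{thm:main} justifies the ordinary binomial standard error $\{\check\theta(1-\check\theta)/N\}^{1/2}$, where $N=n\check q$ is the total acceptance weight over all folds.

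Like the original theorem, our argument relies on the trained models being close to a fixed model. Without such a condition the correlation between folds can persist in the limit. \citet{Fava2026} studies this regime for cross-fitted averages, and extending that analysis to coverage rates would be of interest.

\begin{thebibliography}{99}

\bibitem[Bayle et~al.(2020)]{Bayle2020}
P.~Bayle, A.~Bayle, L.~Janson, and L.~Mackey.
Cross-validation confidence intervals for test error.
\emph{Advances in Neural Information Processing Systems}, 33:16339--16350, 2020.

\bibitem[Chernozhukov et~al.(2018)]{Chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Chow(1970)]{Chow1970}
C.~Chow.
On optimum recognition error and reject tradeoff.
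\emph{IEEE Transactions on Information Theory}, 16:41--46, 1970.

\bibitem[Cochran(1977)]{Cochran1977}
W.~G. Cochran.
\emph{Sampling Techniques}. Wiley, third edition, 1977.

\bibitem[Dudoit and van~der Laan(2005)]{Dudoit2005}
S.~Dudoit and M.~J. van~der Laan.
Asymptotics of cross-validated risk estimation in estimator selection and performance assessment.
\emph{Statistical Methodology}, 2:131--154, 2005.

\bibitem[Fava(2025)]{Fava2025}
B.~Fava.
Training and testing with multiple splits: A central limit theorem for split-sample estimators.
arXiv:2511.04957, 2025.

\bibitem[Fava(2026)]{Fava2026}
B.~Fava.
Cross-fitting under nonregularity: Normality and inference via locality.
arXiv:2610.02944, 2026.

\bibitem[Feng et~al.(2023)]{Feng2023}
J.~Feng, A.~Sondhi, J.~Perry, and N.~Simon.
Selective prediction-set models with coverage rate guarantees.
\emph{Biometrics}, 79:811--825, 2023. First posted in 2019 as arXiv:1906.05473.

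\bibitem[Fieller(1954)]{Fieller1954}
E.~C. Fieller.
Some problems in interval estimation.
\emph{Journal of the Royal Statistical Society, Series B}, 16:175--185, 1954.

\bibitem[Hubbard et~al.(2016)]{Hubbard2016}
A.~E. Hubbard, S.~Kherad-Pajouh, and M.~J. van~der Laan.
Statistical inference for data adaptive target parameters.
\emph{International Journal of Biostatistics}, 12:3--19, 2016.

\bibitem[Kennedy et~al.(2020)]{Kennedy2020}
E.~H. Kennedy, S.~Balakrishnan, and M.~G'Sell.
Sharp instruments for classifying compliers and generalizing causal effects.
\emph{Annals of Statistics}, 48:2008--2030, 2020.

\bibitem[Schick(1986)]{Schick1986}
A.~Schick.
On asymptotically efficient estimation in semiparametric models.
\emph{Annals of Statistics}, 14:1139--1151, 1986.

\end{thebibliography}

\appendix

\section{Proofs of the coverage guarantees}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
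Given $g$, the variable $\G_kg$ is $m^{-1/2}$ times a sum of $m$ independent centered terms, each with variance at most $Pg^2$. Hence $\E[(\G_kg)^2\mid g]\le Pg^2$. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d_k$ and $\epsilon_n$ be as in \eqref{eq:d}. Since $0\le d_k\le2$, assumption \eqref{eq:conv} and bounded convergence give $\epsilon_n\to0$. For every $t\in[0,1]$,
\begin{equation}
\big|\hat\psi_k(\hat I_k-t)-\psi(I-t)\big|
=\big|(\hat\psi_k-\psi)(\hat I_k-t)+\psi(\hat I_k-I)\big|\le d_k .
\label{eq:pointwise}
\end{equation}

\emph{Consistency.}
Let $\hat g$ be $\hat\psi_k$, $\hat\psi_k\hat I_k$, or a product of two such factors, and let $g$ be its counterpart for $(\psi,h)$. Then $0\le\hat g\le1$, and $|\hat g-g|\le2d_k$ by \eqref{eq:d} and \eqref{eq:pointwise} with $t=0$. This bound and Lemma~\ref{lem:fold} give
\[
\E|P\hat g-Pg|\le2\epsilon_n,
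\qquad
\E[(P_k\hat g-P\hat g)^2]\le1/m,
\]
so $P\hat g$ and $P_k\hat g$ both tend to $Pg$ in probability. As $q_0>0$, it follows that $\theta\to_p\theta_0$, $\check q\to_p q_0$, $\hat a_k\to_p a_0$ and $\hat\Sigma_k\to_p\Sigma_0$. In particular, $\hat v\to_p\sigma^2/K$.

\emph{Normality.}
Put $r=\psi(I-\theta_0)$ and $\hat r_k=\hat\psi_k(\hat I_k-\theta_0)$. Then $Pr=0$ and $r/q_0=(\psi I,\psi)\,a_0$, so $Pr^2=q_0^2\sigma^2$. The definitions \eqref{eq:theta} say that
\begin{equation}
\sum_kP\{\hat\psi_k(\hat I_k-\theta)\}=0,
\qquad
\frac1K\sum_kP_k\{\hat\psi_k(\hat I_k-\theta)\}=\check q\,(\check\theta-\theta).
\label{eq:defs}
\end{equation}
These equations remain true if a denominator in \eqref{eq:theta} vanishes, since its numerator then vanishes too. Combining them and substituting $\hat\psi_k(\hat I_k-\theta)=r+(\hat r_k-r)-(\theta-\theta_0)\hat\psi_k$ gives the exact identity
\begin{equation}
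\sqrt m\,\check q\,(\check\theta-\theta)
=\underbrace{\frac1K\sum_k\G_kr}_{A}
+\underbrace{\frac1K\sum_k\G_k(\hat r_k-r)}_{B}
-(\theta-\theta_0)\underbrace{\frac1K\sum_k\G_k\hat\psi_k}_{C}.
\label{eq:identity}
\end{equation}
The functions $\hat r_k-r$ and $\hat\psi_k$ are independent of fold $k$, and they are bounded in absolute value by $d_k$ and $1$, respectively. The square of an average is at most the average of the squares, so Lemma~\ref{lem:fold} gives
\begin{equation}
\E[B^2]\le\epsilon_n^2,\qquad \E[C^2]\le1 .
\label{eq:BC}
\end{equation}
Hence $B-(\theta-\theta_0)C\to_p0$. By the CLT,
\[
A=\frac1{\sqrt{Kn}}\sum_{i=1}^nr(Z_i)\to_d N(0,q_0^2\sigma^2/K).
\]
Since $\check q\to_p q_0>0$, Slutsky's lemma applied to \eqref{eq:identity} completes the proof.
\end{proof}

If every average over $k$ is replaced by its first term, then $A=m^{-1/2}\sum_{i\in V_1}r(Z_i)$ and the limit is $N(0,\sigma^2)$. The same argument therefore proves the single-split result, Lemma~1 of \citet{Feng2023}.

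\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Equations \eqref{eq:pointwise}--\eqref{eq:BC} do not use \eqref{eq:conv}. By the first equation in \eqref{eq:defs}, and \eqref{eq:pointwise} with $t=\theta$,
\[
q_0|\theta-\theta_0|
=\Big|\frac1K\sum_kP\big\{\hat\psi_k(\hat I_k-\theta)-\psi(I-\theta)\big\}\Big|
\le\frac1K\sum_kPd_k .
\]
Jensen's inequality gives $\E[(\theta-\theta_0)^2]\le\epsilon_n^2/q_0^2$. By \eqref{eq:BC} and the Cauchy--Schwarz inequality, $\E|B-(\theta-\theta_0)C|\le\epsilon_n+\epsilon_n/q_0$. Multiply \eqref{eq:identity} by $\sqrt K$.
\end{proof}

\section{A note on the convergence of prediction sets}
\label{app:distance}

One could also read $\|\hat h_n-h\|_{P,2}$ as $\|\Delta_n\|_{P,2}$, where $\Delta_n(x)$ is a distance between the sets $\hat h^{(n)}(x)$ and $h(x)$. The following lemma shows that Theorem~\ref{thm:main} covers the usual choices.

\begin{lemma}
\label{lem:distance}
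In each of the following cases, $\|\Delta_n\|_{P,2}\to_p0$ implies $\|\hat I^{(n)}-I\|_{P,2}\to_p0$.
\begin{enumerate}
\item[(a)] The sets are bounded intervals, $\Delta_n(x)$ is the larger of the two endpoint errors, and $Y$ is almost surely not an endpoint of $h(X)$.
\item[(b)] The outcome has a conditional density $p(y\mid x)$ with respect to a $\sigma$-finite measure $\nu$, such as Lebesgue or counting measure, and $\Delta_n(x)=\nu\{\hat h^{(n)}(x)\,\triangle\,h(x)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\|\hat I^{(n)}-I\|_{P,2}^2=P(\hat I^{(n)}\ne I)$. In case (a), let $D(x,y)$ be the distance from $y$ to the nearer endpoint of $h(x)$. The indicators can differ only where $D\le\Delta_n$, so for $\eta>0$,
\[
P(\hat I^{(n)}\ne I)\le P(D\le\eta)+\eta^{-2}P\Delta_n^2 .
\]
In case (b), splitting according to whether $p>1/\eta$ gives
\[
P(\hat I^{(n)}\ne I)\le P(p>1/\eta)+\eta^{-1}P\Delta_n .
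\]
In both bounds the first term is nonrandom and tends to zero with $\eta$, and the second tends to zero in probability for fixed $\eta$.
\end{proof}

The endpoint condition in (a) holds whenever $Y$ has a continuous distribution given $X$. If it is dropped, the conclusion of Theorem~\ref{thm:main} can fail under the endpoint reading.

\begin{myexample}
Let $X$ be uniform on $[0,1]$ and $Y=X+U$, where $U$ is an independent Bernoulli$(1/2)$ variable. Let all models accept everywhere, with $\hat h^{(n)}(x)=[x+1/n,\,x+1]$ and $h(x)=[x,\,x+1]$. The endpoints converge uniformly, and $I=1$ almost surely, so $\sigma^2=0$. However, $\theta=1/2$ and $\check\theta=n^{-1}\sum_iU_i$, so $\sqrt m\,(\check\theta-\theta)\to_d N(0,1/(4K))$.
\end{myexample}

\end{document}
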